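\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\dd}{\mathrm{d}}

\title{Split feasibility without the Kurdyka--{\L}ojasiewicz property:\\ sharp dimension bounds for convergence on almost all data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a split feasibility problem one seeks a point $x$ of a closed set $C\subseteq\R^n$ such that $Ax-b$ lies in a closed set $D\subseteq\R^m$. Chen, Pong, Tan and Zeng proved convergence of their difference-of-convex algorithm for this problem under four assumptions: a monotone linesearch, a horizon condition, the Kurdyka--{\L}ojasiewicz property, and local smoothness of the squared distance to $D$. We show that, for almost all data, a bound on dimension can replace these assumptions, and we find the best bound. For almost every $(A,b)$, every generated sequence with an accumulation point converges if the box dimensions of $C$ and of the boundary of $D$ sum to less than $m+2$. The same holds if the product of the two normal cone graphs has zero Hausdorff measure in dimension $n+m+2$. For fixed $b$ and almost every $A$, the bounds are $m+1$ and $n+m+1$. All four bounds are sharp: at the critical dimension, the algorithm can diverge on a compact set for an open set of data. For convex, prox-regular, semialgebraic and subanalytic sets, and their locally finite unions, the convergence is linear for almost every $(A,b)$, whether or not the limit is a solution.
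\end{abstract}

\section{Introduction}

Split feasibility problems ask for a point of a closed set $C\subseteq\R^n$ that is sent into a closed set $D\subseteq\R^m$ by a given map $x\mapsto Ax-b$. They were introduced in \cite{CE}, and the standard method for convex sets is the CQ algorithm \cite{Byrne}. Chen, Pong, Tan and Zeng \cite{CPTZ} extended this method to nonconvex sets and equipped it with a nonmonotone linesearch of memory $M$. Their global convergence theorem \cite[Theorem~2]{CPTZ} assumes that $M=0$, that a horizon condition keeps the iterates bounded, that the merit function has the Kurdyka--{\L}ojasiewicz (KL) property, and that $d^2(\cdot,D)$ has a Lipschitz gradient near the image of an accumulation point. Their linear rate requires in addition a KL exponent of at most $\frac12$. They verify this exponent for unions of polyhedra and at linearly regular solutions \cite[Theorems~3--5]{CPTZ}.

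Later work has relaxed several of these assumptions. Other models and algorithms for nonconvex split feasibility are analyzed in \cite{GSV}. Qian, Tao, Pan and Qi \cite{QTPQ} proved convergence, for every $M$, of the general method from which the algorithm of \cite{CPTZ} is derived. Liu, Mordukhovich and Shen \cite{LMS} allow more general descent conditions, and Jia and Wang \cite{JW} treat nonmonotone proximal gradient methods without assuming bounded iterates. In all of these works, convergence of the iterates rests on a KL inequality or a related error bound, and the rate depends on its exponent. Some hypothesis is to be expected, since even alternating projections between compact sets can have a continuum of cluster points \cite{BN}. A different kind of hypothesis was used by Drusvyatskiy, Ioffe and Lewis \cite{DIL}. They showed that two semialgebraic sets meet transversally after almost every translation, so that alternating projections converge linearly near their intersection. Their result is the closest in spirit to ours.

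In this paper, we ask how irregular $C$ and $D$ may be if the algorithm of \cite{CPTZ} is to converge for almost all data. We assume no KL property and no differentiability, and we allow every $M$, every initial point and every choice of trial stepsizes and projections. Our main result, Theorem~\ref{thm:main}, gives two sufficient conditions for convergence for almost every $(A,b)$. The first is that the product of the graphs of the normal cone mappings has zero $(n+m+2)$-dimensional Hausdorff measure. The second is that the box dimensions of $C$ and of the boundary of $D$ sum to less than $m+2$; it involves no regularity of either set. If $b$ is fixed and only $A$ varies, both bounds drop by one. Theorem~\ref{thm:sharp} shows that none of the four bounds can be raised. Theorem~\ref{thm:linear} gives a linear rate for a class that contains all convex, prox-regular and semialgebraic sets, with no exponent to be verified and no assumption that the problem is solvable. These results say nothing about the excluded null set of data, for which the KL-based theorems remain the available tool.

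The main difficulty lies in sequences whose residual tends to zero. When the limiting residual is positive, we can apply the area formula on a normal bundle, as Fu \cite{Fu} did in Morse theory for sets of positive reach; see \cite{DIL2} for generic nondegeneracy in semialgebraic optimization. When it is zero, the candidate limits are typically not isolated, and our hypotheses do not supply transversality. Under the first condition, we show that there are too few nontransversal solutions to carry the cluster set. Under the second, we bound the length of the sequence by counting nearly stationary points at each scale, in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}.

Section~\ref{sec:prelim} collects notation and preliminary facts, and Section~\ref{sec:basic} presents the algorithm and the estimates that hold for all data. Positive limiting residuals are treated in Section~\ref{sec:positive}. Section~\ref{sec:main} contains the theorems on global convergence and on the rate, and Section~\ref{sec:sharp} proves sharpness.

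\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a nonempty closed set $S\subseteq\R^k$, the symbols $d(x,S)$, $\Proj_S(x)$, $\bd S$ and $N_S(x)$ denote the distance, the set of nearest points, the boundary and the limiting normal cone \cite[Chapter~6]{RW}. The graph $\gph N_S=\{(x,v):x\in S,\ v\in N_S(x)\}$ is closed. A sequence converges \emph{linearly} to $x^*$ if $\|x^t-x^*\|=O(q^t)$ for some $q\in(0,1)$.

The $s$-dimensional Hausdorff measure is denoted by $\HH^s$. The (upper) box dimension $\dim_B S$ is the infimum of those $s\ge0$ for which every bounded subset of $S$ can be covered by $O(r^{-s})$ balls of radius $r$ as $r\downarrow0$. We use two consequences of Rademacher's theorem and the area and coarea formulas \cite[Chapter~3]{EG}. In both, $T:\Omega\to\R^N$ is locally Lipschitz on an open set $\Omega$.
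\begin{enumerate}
\item[(F1)] If $\Omega\subseteq\R^N$, then almost every $y$ is a \emph{regular value}: at every point of $T^{-1}(y)$, the map $T$ is differentiable with invertible derivative.
\item[(F2)] If $\Omega\subseteq\R^{N+1}$ and the derivative of $T$ fails to be surjective at almost every point of a Borel set $\Sigma\subseteq\Omega$, then $\HH^1(\Sigma\cap T^{-1}(y))=0$ for almost every $y$.
\end{enumerate}

For $\ell>0$, let $\Gamma_\ell(S)$ be the set of pairs $(x,v)$ with $x\in\Proj_S(x+v/\ell)$. Equivalently, $x\in S$ and
\begin{equation}\label{eq:prox}
2\langle v,x'-x\rangle\le\ell\|x'-x\|^2\qquad\text{for all }x'\in S.
\end{equation}
This set is closed, increases with $\ell$, is contained in $\gph N_S$, and is stable under $(x,v)\mapsto(x,sv)$ for $s\in[0,1]$. The union over $\ell$ is the graph of the proximal normal cone. The following parametrization is a standard variant of Minty's \cite{Minty}.

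\begin{lemma}\label{lem:minty}
The map $(x,v)\mapsto x+v/(2\ell)$ is injective on $\Gamma_\ell(S)$ and has a Lipschitz inverse.
\end{lemma}
\begin{proof}
Let $p,p'$ be the images of $(x,v),(x',v')$. Adding two instances of \eqref{eq:prox} gives $\langle v-v',x-x'\rangle\ge-\ell\|x-x'\|^2$, so $\langle p-p',x-x'\rangle\ge\frac12\|x-x'\|^2$. Hence $\|x-x'\|\le2\|p-p'\|$ and $\|v-v'\|\le6\ell\|p-p'\|$.
\end{proof}

\begin{definition}[\textbf{Countably proximal sets}]
A closed set $S\subseteq\R^k$ is \emph{countably proximal} if there are closed sets $S_1,S_2,\ldots\subseteq\R^k$ such that $\gph N_S\subseteq\bigcup_{i,\ell\in\mathbb N}\Gamma_\ell(S_i)$.
\end{definition}

\begin{remark}\label{rem:class}
The following closed sets are countably proximal.
\begin{enumerate}[(i)]
\item Convex sets and prox-regular sets, including $C^2$ submanifolds. All their limiting normals are proximal \cite{PRT}.
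\item Semialgebraic sets, subanalytic sets, and sets definable in an o-minimal structure on the real field. Such a set has a locally finite Whitney stratification into $C^2$ manifolds \cite{DM}, and Whitney's condition (a) implies that $N_S(x)$ is orthogonal to the stratum through $x$ \cite{BDLS}. Each stratum is a countable union of compact sets $S_i$, and its normal vectors at points of $S_i$ are proximal normals to $S_i$.
\item Locally finite unions of countably proximal sets. A limiting normal to such a union is a limiting normal to one of its members.
\end{enumerate}
\end{remark}

\section{Problem statement and basic estimates}\label{sec:basic}

Let $C\subseteq\R^n$ and $D\subseteq\R^m$ be nonempty and closed. Given $A\in\R^{m\times n}$ and $b\in\R^m$, the problem is to
\begin{equation}\label{eq:sfp}
\text{find }x\in C\text{ such that }Ax-b\in D.
\end{equation}
This is the problem of \cite{CPTZ} for the sets $C$ and $D+b$. With $f(x):=d^2(Ax-b,D)$, their algorithm reads as follows.

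\begin{quote}
\textbf{Algorithm ${\sf SpFeas}_{{\rm DC}_{\sf ls}}$} \cite[Algorithm~1]{CPTZ}. Fix $x^0\in C$, $0<L_{\min}\le L_{\max}$, $\tau>1$, $c>0$ and an integer $M\ge0$. At iteration $t$, start from any $L\in[L_{\min},L_{\max}]$ and select
\[
\eta\in\Proj_D(Ax^t-b),\qquad u\in\Proj_C\big(x^t-L^{-1}A^T(Ax^t-b-\eta)\big).
\]
Replace $L$ by $\tau L$ and repeat the selection until
\begin{equation}\label{eq:ls}
f(u)\le R_t-c\|u-x^t\|^2,\qquad\text{where } R_t:=\max_{\max\{t-M,0\}\le i\le t}f(x^i).
\end{equation}
Call the accepted values $L_t$, $\eta^t$ and $x^{t+1}$.
\end{quote}

A \emph{run} is any infinite sequence $\{x^t\}$ obtained in this way, with any parameters and any selections. The CQ algorithm and the constant stepsize method of \cite{CPTZ} produce runs \cite[Section~4]{CPTZ}.

We treat two settings together and distinguish them by a number $\nu\in\{0,1\}$.
\begin{itemize}
\item If $\nu=1$, the \emph{data} are $(A,b)$, and every $x\in\R^n$ is called \emph{admissible}.
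\item If $\nu=0$, the vector $b$ is arbitrary but fixed, the \emph{data} are $A$, and $x$ is \emph{admissible} if $x\ne0$.
\end{itemize}
``For almost all data'' means outside a Lebesgue null set that depends only on $C$ and $D$, and on $b$ if $\nu=0$. Thus the initial point and the parameters may depend on the data.

We work with points $z=(x,v,\eta,w)\in\R^n\times\R^n\times\R^m\times\R^m$ and put
\[
G:=\gph N_C\times\gph N_D,\qquad Z_\ell:=\Gamma_\ell(C)\times\Gamma_\ell(D)\subseteq G,\qquad \pi_\ell(z):=(x,\eta)+\tfrac1{2\ell}(v,w).
\]
By Lemma~\ref{lem:minty} and Lipschitz extension, there is a Lipschitz map $\zeta_\ell$ on $\R^{n+m}$ with $\zeta_\ell(\pi_\ell(z))=z$ for all $z\in Z_\ell$. Define also
\[
E(z):=(Ax-b-\eta-w,\ A^Tw+v),\qquad \Phi(z):=\|Ax-b-\eta\|^2 .
\]
To a run we attach
\[
w^t:=Ax^t-b-\eta^t,\qquad v^t:=L_t(x^t-x^{t+1})-A^Tw^t,\qquad z^t:=(x^{t+1},v^t,\eta^t,w^t).
\]

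The next lemma controls these quantities by the decrease of $R_t$ over $M+1$ iterations. The backward recursion in its proof is known; see \cite[Proposition~5.1]{JW} and, in a related form, \cite[Proposition~3]{QTPQ}.

\begin{lemma}\label{lem:run}
For every run, $\{R_t\}$ is nonincreasing with a limit $R_\infty\ge0$, so $g_t:=(R_t-R_{t+M+1})^{1/2}\to0$. There are constants $\ell\in\mathbb N$ and $K>0$ such that, for all $t$, we have $z^t\in Z_\ell$ and
\[
\|x^{t+1}-x^t\|\le Kg_t,\quad \|E(z^t)\|\le Kg_t,\quad 0\le\sqrt{R_t}-\|w^t\|\le Kg_t,\quad |\Phi(z^t)-R_t|\le Kg_t^2 .
\]
\end{lemma}
\begin{proof}
Consider a trial $(L,\eta,u)$ and let $w=Ax^t-b-\eta$. Comparing $u$ with $x^t\in C$ in the projection gives $L\|u-x^t\|^2+2\langle A^Tw,u-x^t\rangle\le0$. Therefore
\begin{equation}\label{eq:descent}
f(u)\le\|Au-b-\eta\|^2\le f(x^t)-(L-\|A\|^2)\|u-x^t\|^2 .
\end{equation}
So every $L\ge\|A\|^2+c$ is accepted, and $\{L_t\}$ is bounded by an integer $\ell\ge1$. Since $(x^{t+1},v^t)\in\Gamma_{L_t}(C)$ and $(\eta^t,w^t)\in\Gamma_1(D)$, we get $z^t\in Z_\ell$. By \eqref{eq:ls}, $R_{t+1}\le R_t$.

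Fix $t$ and put $q_i:=R_t-f(x^i)$. For $i\ge t+1$, \eqref{eq:ls} gives $c\|x^i-x^{i-1}\|^2\le q_i$, and then \eqref{eq:descent} gives
\[
q_{i-1}\le q_i+\|A\|^2\|x^i-x^{i-1}\|^2\le(1+\|A\|^2/c)\,q_i .
\]
We have $q_i=g_t^2$ for some $i\in\{t+1,\ldots,t+M+1\}$. Hence
\[
c\|x^{t+1}-x^t\|^2\le R_t-f(x^{t+1})\le(1+\|A\|^2/c)^Mg_t^2 .
\]
This proves the first bound. The second follows from $E(z^t)=(A(x^{t+1}-x^t),L_t(x^t-x^{t+1}))$. The fourth follows because $f(x^{t+1})\le\Phi(z^t)\le R_t+\|A\|^2\|x^{t+1}-x^t\|^2$ by \eqref{eq:descent}. For the third, note that $\|w^t\|^2=f(x^t)\le R_t$ and $\sqrt{R_t}\le|R_t-\Phi(z^t)|^{1/2}+\|w^t\|+\|E(z^t)\|$.
\end{proof}

In particular $\{v^t\}$ and $\{w^t\}$ are bounded, and $f(x^t)\to R_\infty$. If $x^t\to x^*$ along a subsequence, then along a further subsequence $z^t\to z^*=(x^*,v^*,\eta^*,w^*)$, where
\begin{equation}\label{eq:limit}
z^*\in Z_\ell,\qquad E(z^*)=0,\qquad \|w^*\|^2=\Phi(z^*)=R_\infty .
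\end{equation}
Moreover $\eta^*\in\Proj_D(Ax^*-b)$, so $x^*$ is a stationary point in the sense of \cite[Definition~3]{CPTZ}.

We next show that $\Phi$ varies only quadratically between points at which $E$ is small.

\begin{lemma}\label{lem:values}
There is a constant $K'$, depending only on $\ell$ and $\|A\|$, such that
\[
|\Phi(z')-\Phi(z)|\le K'\big(\|z'-z\|^2+\|E(z)\|^2+\|E(z')\|^2\big)\qquad\text{for all }z,z'\in Z_\ell .
\]
\end{lemma}
\begin{proof}
Write $E(z)=(E_1,E_2)$ and $\xi=A(x'-x)-(\eta'-\eta)$. By convexity of the squared norm and \eqref{eq:prox},
\begin{align*}
\Phi(z')-\Phi(z)&\ge2\langle w+E_1,\xi\rangle
=2\langle E_1,\xi\rangle+2\langle E_2-v,x'-x\rangle-2\langle w,\eta'-\eta\rangle\\
&\ge-\|E(z)\|^2-\|\xi\|^2-(\ell+1)\|x'-x\|^2-\ell\|\eta'-\eta\|^2 .
\end{align*}
Now exchange $z$ and $z'$.
\end{proof}

Our convergence criteria involve the set of \emph{tangencies}
\[
\TT:=\{z\in G:\ w\ne0,\ Ax-b=\eta,\ A^Tw+v=0\}.
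\]
It is invariant under multiplication of $(v,w)$ by positive scalars. Its $x$-components are exactly the solutions of \eqref{eq:sfp} at which the intersection is not linearly regular in the sense of \cite[Definition~4]{CPTZ}. Part (iii) below is thus a version, for arbitrary runs, of the principle that linear regularity yields a linear rate \cite{LLM,DIL,CPTZ}.

\begin{lemma}\label{lem:capture}
Let $x^*$ be an accumulation point of a run, and let $I_\epsilon:=\{t:\|x^t-x^*\|\le\epsilon\}$.
\begin{enumerate}[\rm (i)]
\item If $\sum_{t\in I_\epsilon}g_t<\infty$ for some $\epsilon>0$, then $\sum_t\|x^{t+1}-x^t\|<\infty$ and $x^t\to x^*$.
\item If the run does not converge linearly to $x^*$, then along some subsequence we have $x^t\to x^*$, $R_t>R_\infty$ and $g_t^2/(R_t-R_\infty)\to0$.
\item If the run does not converge linearly to $x^*$ and $R_\infty=0$, then $x^*$ is the $x$-component of a point of $\TT$.
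\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose $t_0$ with $\|x^{t_0}-x^*\|+K\sum_{t\in I_\epsilon,\,t\ge t_0}g_t\le\epsilon$. By Lemma~\ref{lem:run} and induction, every $t\ge t_0$ lies in $I_\epsilon$. The claim follows.

(ii) Put $e_t:=(R_t-R_\infty)^{1/2}$. If no such subsequence exists, there are $\epsilon>0$ and $\kappa>1$ with $e_t^2\le\kappa g_t^2$ for all large $t\in I_\epsilon$. For these $t$, with $q:=(1-1/\kappa)^{1/2}$, we have
\[
e_{t+M+1}\le qe_t\qquad\text{and}\qquad g_t\le e_t\le\frac{e_t-e_{t+M+1}}{1-q}.
\]
The last expression is nonnegative and summable over all $t$. By (i), all large $t$ lie in $I_\epsilon$. Hence $e_t$ decays geometrically, and so does $\|x^{t+1}-x^t\|\le Ke_t$. The run then converges linearly to $x^*$.

(iii) Along the subsequence in (ii), Lemma~\ref{lem:run} gives $\|w^t\|/\sqrt{R_t}\to1$ and $\|A^Tw^t+v^t\|/\|w^t\|\to0$. So $(v^t,w^t)/\|w^t\|$ has an accumulation point $(v,w)$ with $\|w\|=1$ and $A^Tw+v=0$. Along the same subsequence, $x^{t+1}\to x^*$ and $\eta^t\to Ax^*-b$. Since $G$ is closed, $(x^*,v,Ax^*-b,w)\in\TT$.
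\end{proof}

\section{Runs with a positive limiting residual}\label{sec:positive}

In this section we dispose of the case $R_\infty>0$, which needs no assumption on the sets. We fix $b$ and solve the equation $E(z)=0$ for part of the data. As the entries of $A$ leave us one degree of freedom short, we introduce a scalar $\alpha$ and put
\[
E_{A,\alpha}(z):=(Ax-b-\eta-\alpha w,\ A^Tw+v).
\]

Fix indices $i\le m$ and $j\le n$. We identify $(A,\alpha)$ with $(u,B)$, where $B$ collects the entries of $A$ outside row $i$ and column $j$, and $u\in\R^{n+m}$ collects the remaining entries and $\alpha$. Then $E_{A,\alpha}(z)$ is affine in $u$. Its linear part $J(z)$ is invertible when $w_ix_j\ne0$. Indeed, suppose that $A'$ vanishes outside row $i$ and column $j$, that $A'x=\alpha'w$, and that $A'^Tw=0$. Then $\alpha'\|w\|^2=w^TA'x=0$, so $\alpha'=0$. Next, $A'x=0$ gives $A'_{kj}=0$ for $k\neq i$, and $A'^Tw=0$ shows that row $i$ vanishes too.

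Consequently there is a smooth function $U$ such that
\begin{equation}\label{eq:solve}
E_{A,\alpha}(z)=J(z)\big(u-U(z,B)\big)\qquad\text{whenever }w_ix_j\ne0 .
\end{equation}
For $\ell\in\mathbb N$, and for those $p\in\R^{n+m}$ at which $\zeta_\ell(p)$ satisfies $w_ix_j\ne0$, define
\begin{equation}\label{eq:T}
T_{ij\ell}(p,B):=\big(U(\zeta_\ell(p),B),\,B\big).
\end{equation}
This is a locally Lipschitz map from an open subset of $\R^{mn+1}$ to the space $\R^{mn+1}$ of pairs $(A,\alpha)$.

\begin{proposition}\label{prop:subreg}
Fix $b$. For almost every $A$ the following holds: if $\ell\in\mathbb N$, $z^*\in Z_\ell$, $x^*\ne0$, $w^*\ne0$ and $E(z^*)=0$, then $\|z-z^*\|=O(\|E(z)\|)$ as $z\to z^*$ in $Z_\ell$.
\end{proposition}
\begin{proof}
Call $(A,\alpha)$ \emph{good} if the stated property holds with $E_{A,\alpha}$ in place of $E$. By (F1), almost every $(A,\alpha)$ is a regular value of all the maps $T_{ij\ell}$. We claim that such a pair is good. Given $z^*$, choose $i,j$ with $w_i^*x_j^*\ne0$, and put $p^*=\pi_\ell(z^*)$ and $p=\pi_\ell(z)$. By \eqref{eq:solve}, $T_{ij\ell}(p^*,B)=(u,B)$, so $T_{ij\ell}$ has an invertible derivative at $(p^*,B)$. As $z\to z^*$ in $Z_\ell$, we obtain
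\[
\|z-z^*\|=O(\|p-p^*\|)=O(\|U(z,B)-u\|)=O(\|E_{A,\alpha}(z)\|),
\]
which proves the claim.

By Fubini's theorem, for almost every $A$ there is an $\alpha\ge1$ such that $(A,\alpha)$ is good. The invertible linear map $z\mapsto z_\alpha:=(x,v/\alpha,\eta,w/\alpha)$ sends $Z_\ell$ into itself, and $\|E_{A,\alpha}(z_\alpha)\|\le\|E(z)\|$. Hence $(A,1)$ is good as well.
\end{proof}

\begin{theorem}[\textbf{Positive limiting residual}]\label{thm:positive}
Let $C$ and $D$ be arbitrary nonempty closed sets and let $\nu\in\{0,1\}$. For almost all data, every run that has $R_\infty>0$ and an admissible accumulation point converges linearly.
\end{theorem}
\begin{proof}
Let $\nu=0$, let $A$ be as in Proposition~\ref{prop:subreg}, and let $x^*\ne0$ be an accumulation point. Suppose that the run does not converge linearly to $x^*$. Take the subsequence in Lemma~\ref{lem:capture}(ii), refined so that $z^t\to z^*$. By \eqref{eq:limit}, $E(z^*)=0$ and $w^*\ne0$. Hence $\|z^t-z^*\|=O(\|E(z^t)\|)=O(g_t)$. Lemmas~\ref{lem:run} and \ref{lem:values} give
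\[
R_t-R_\infty\le|R_t-\Phi(z^t)|+|\Phi(z^t)-\Phi(z^*)|=O(g_t^2),
\]
contrary to the choice of the subsequence.

For $\nu=1$, note that $\{(x^t,1)\}$ is a run for the sets $C\times\{1\}$ and $D$, the matrix $[A,\,-b]$ and the translation $0$. Its accumulation points are nonzero, so the first case applies.
\end{proof}

\section{Sequential convergence without the KL property}\label{sec:main}

\subsection{Global convergence}

We now turn to the case $R_\infty=0$. Two auxiliary results precede the main theorem. The first is a slicing estimate, proved by the covering argument behind Eilenberg's inequality.

\begin{lemma}\label{lem:slice}
Let $Y\subseteq\R^k$ be $\sigma$-compact, and let $\Psi(y,\theta)=\Lambda(y)\theta+\lambda(y)$ for $\theta\in\R^N$, where the matrix $\Lambda$ and the vector $\lambda$ are polynomial in $y$. Let $p,s$ be positive integers. If $\operatorname{rank}\Lambda(y)\ge p$ on $Y$ and $\HH^{p+s}(Y)=0$, then
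\[
\HH^s(\{y\in Y:\Psi(y,\theta)=0\})=0\qquad\text{for almost every }\theta .
\]
\end{lemma}
\begin{proof}
We may assume that $Y$ is compact and that $\theta$ ranges over a ball $\Theta$. Then $\Psi(\cdot,\theta)$ has a Lipschitz constant $\kappa$ on $Y$ independent of $\theta$, and the $p$th largest singular value of $\Lambda$ is bounded away from zero on $Y$. For a nonempty $V\subseteq Y$, fix $y_V\in V$ and put
\[
\Theta_V:=\{\theta\in\Theta:\|\Psi(y_V,\theta)\|\le\kappa\operatorname{diam}V\}.
\]
This set has measure $O((\operatorname{diam}V)^p)$, and it contains every $\theta\in\Theta$ for which $\Psi(\cdot,\theta)$ has a zero in $V$. For each $i\in\mathbb N$, take a countable cover $\mathcal V_i$ of $Y$ by nonempty subsets with $\sum_{V\in\mathcal V_i}(\operatorname{diam}V)^{p+s}\le2^{-i}$. The functions $\sum_{V\in\mathcal V_i}(\operatorname{diam}V)^s\,\mathbf 1_{\Theta_V}$ have summable integrals, so they tend to zero almost everywhere. This gives the claim.
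\end{proof}

Suppose that $\nu=1$ and that $\dim_B C+\dim_B\bd D$ lies between $m+1$ and $m+2$. Slicing then no longer excludes a continuum of candidate limits. The second auxiliary result bounds the length of the run directly.

\begin{proposition}[\textbf{Finite length}]\label{prop:length}
Suppose that $\dim_BC+\dim_B\bd D<m+2$. For almost every $(A,b)$, every run that has $R_\infty=0$ and an accumulation point satisfies $\sum_t\|x^{t+1}-x^t\|<\infty$.
\end{proposition}
\begin{proof}
Choose $\gamma\in(0,2)$ with $\dim_BC+\dim_B\bd D<m+\gamma$. For integers $k,j\ge0$, put $r_k:=2^{-k}$ and $\delta_{kj}:=2^{-j}r_k^{1+\gamma/2}$. All implied constants below are independent of $k$ and $j$.

We first choose the data. For $\ell\in\mathbb N$, let
\[
Z_{\ell,k}:=\{z\in Z_\ell:\ \|x\|\le\ell,\ \|\eta\|\le\ell,\ \|v\|\le\ell r_k,\ r_k/4\le\|w\|\le r_k\}.
\]
On this set $w\ne0$, so $\eta\in\bd D$. Thus $\pi_\ell(Z_{\ell,k})$ lies within distance $r_k$ of a fixed bounded subset of $C\times\bd D$, and it is covered by $O(r_k^{-m-\gamma})$ balls of radius $2r_k$ in $\R^{n+m}$. Subdividing these balls and applying $\zeta_\ell$, we obtain for each $j$ a partition of $Z_{\ell,k}$ into
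\[
O\big(r_k^{-m-\gamma}(r_k/\delta_{kj})^{n+m}\big)
\]
nonempty \emph{cells} of diameter at most $\delta_{kj}$. Mark one point in each cell. None of these choices depends on $(A,b)$.

Call a cell \emph{active} for $(A,b)$ if $\|E(z)\|\le\ell\delta_{kj}$ at its marked point $z$, and let $N^\ell_{kj}(A,b)$ be the number of active cells. Since $\|w\|\ge r_k/4$, the matrices with $\|A\|\le\ell$ and $\|A^Tw+v\|\le\ell\delta_{kj}$ form a set of measure $O((\delta_{kj}/r_k)^n)$. For each of them, activity confines $b$ to a ball of measure $O(\delta_{kj}^m)$. Multiplying by the number of cells gives
\[
\int_{\|A\|\le\ell}N^\ell_{kj}(A,b)\,\dd A\,\dd b=O(r_k^{-\gamma}).
\]
Now $\sum_{k,j}\delta_{kj}r_k^{-\gamma}=2\sum_kr_k^{1-\gamma/2}<\infty$. Therefore almost every $(A,b)$ satisfies
\begin{equation}\label{eq:count}
\sum_{k,j}\delta_{kj}N^\ell_{kj}(A,b)<\infty\qquad\text{for every }\ell\in\mathbb N\text{ with }\ell\ge\|A\|.
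\end{equation}

Fix such a pair and a run with $R_\infty=0$ and accumulation point $x^*$. Let
\[
I^k:=\{t:\ \|x^t-x^*\|\le1,\ g_t>0,\ r_k/2<\sqrt{R_t}\le r_k\}.
\]
Since $R_t\to0$, Lemma~\ref{lem:capture}(i) reduces our task to showing that $\sum_{k\ge k_0}\sum_{t\in I^k}g_t<\infty$ for some $k_0$. We will use the telescoping bound
\begin{equation}\label{eq:tele}
\sum_{s=t}^{t'}g_s^2\le(M+1)(R_t-R_{t'+M+1})=(M+1)(R_t-R_{t'}+g_{t'}^2)\qquad(t\le t').
\end{equation}

By \eqref{eq:tele}, $\sum_{t\in I^k}g_t^2\le(M+1)r_k^2$. So the indices $t\in I^k$ with $g_t>\delta_{k0}$ contribute at most
\[
(M+1)r_k^2/\delta_{k0}=(M+1)r_k^{1-\gamma/2},
\]
which is summable in $k$. Every other index in $I^k$ belongs to one of the sets
\[
I^{kj}:=\{t\in I^k:\ \delta_{kj}/2<g_t\le\delta_{kj}\}.
\]

Let $K$ be as in Lemma~\ref{lem:run}, and choose $k_0$ so that $K\delta_{k0}\le r_k/4$ for $k\ge k_0$. For such $k$ and for $t\in I^{kj}$, that lemma gives
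\[
r_k/4\le\|w^t\|\le r_k,\qquad\|E(z^t)\|\le K\delta_{kj},\qquad\|v^t\|\le(\|A\|+1)r_k .
\]
The points $x^{t+1}$ and $\eta^t$ are bounded uniformly over these indices, and $E$ is Lipschitz. Hence there is one integer $\ell\ge\|A\|$, depending only on the run, such that each of these $z^t$ lies in an active cell of the $j$th partition of $Z_{\ell,k}$.

It remains to bound the number of visits to one cell. Let $t\le t'$ be the first and last indices in $I^{kj}$ for which $z^t$ and $z^{t'}$ lie in a given cell. Lemmas~\ref{lem:run} and \ref{lem:values} yield $R_t-R_{t'}=O(\delta_{kj}^2)$. By \eqref{eq:tele}, $\sum_{s=t}^{t'}g_s^2=O(\delta_{kj}^2)$. Each visit with index in $I^{kj}$ contributes more than $\delta_{kj}^2/4$ to this sum, so there are $O(1)$ such visits. Thus $\sum_{t\in I^{kj}}g_t=O(\delta_{kj}N_{kj}^\ell(A,b))$, and \eqref{eq:count} finishes the proof.
\end{proof}

We can now prove the main result. Recall that $\nu=1$ refers to almost every $(A,b)$, and $\nu=0$ to any fixed $b$ and almost every $A$.

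\begin{theorem}[\textbf{Global convergence for almost all data}]\label{thm:main}
Let $C\subseteq\R^n$ and $D\subseteq\R^m$ be nonempty closed sets and let $\nu\in\{0,1\}$. Suppose that at least one of the following conditions holds:
\begin{enumerate}[\rm (a)]
\item $\HH^{n+m+1+\nu}(\gph N_C\times\gph N_D)=0$;
\item $\dim_BC+\dim_B\bd D<m+1+\nu$.
\end{enumerate}
Then, for almost all data, every run of ${\sf SpFeas}_{{\rm DC}_{\sf ls}}$ that has an accumulation point converges to a stationary point of \eqref{eq:sfp}.
\end{theorem}
\begin{proof}
Stationarity of accumulation points was noted after \eqref{eq:limit}. Exclude the null set of Theorem~\ref{thm:positive}, and suppose that a run has an accumulation point $\bar x$ but does not converge. Then $\|x^t-\bar x\|>\epsilon$ infinitely often for some $\epsilon>0$. Since $\|x^{t+1}-x^t\|\to0$, for each $s\in(0,\epsilon)$ there is an accumulation point $x_s$ with $\|x_s-\bar x\|=s$. After shrinking $\epsilon$, all $x_s$ are admissible. Theorem~\ref{thm:positive} forces $R_\infty=0$. By Lemma~\ref{lem:capture}(iii), there are tangencies
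\[
(x_s,v_s,\eta_s,w_s)\in\TT\qquad\text{for all }s\in(0,\epsilon).
\]
We show that this situation can occur only for a null set of data.

Assume (a), and let $Y:=\{z\in G:w\ne0,\ x\text{ admissible}\}$. The map $\Psi=(Ax-b-\eta,A^Tw+v)$ is affine in the data. On $Y$, its linear part has rank at least $n+m-1+\nu$. For $\nu=1$ it is surjective because $w\neq0$, and for $\nu=0$ the bound follows from the invertibility of $J(z)$ in Section~\ref{sec:positive}. By Lemma~\ref{lem:slice}, $\HH^2(\TT\cap Y)=0$ for almost all data. However, $\TT$ is invariant under scaling of $(v,w)$. So the image of $\TT\cap Y$ under the Lipschitz map $z\mapsto(\|x-\bar x\|,\|w\|)$ contains $(0,\epsilon)\times(0,\infty)$, which gives $\HH^2(\TT\cap Y)>0$.

Assume (b) with $\nu=0$, and let $Y:=(C\setminus\{0\})\times\bd D$. Then $\HH^{m+1}(Y)=0$. The linear part of $A\mapsto Ax-b-\eta$ has rank $m$ for $(x,\eta)\in Y$. By Lemma~\ref{lem:slice}, the set $\{(x,\eta)\in Y:Ax-b=\eta\}$ is $\HH^1$-null for almost every $A$. But this set contains every $(x_s,\eta_s)$, because $0\ne w_s\in N_D(\eta_s)$. Its image under $(x,\eta)\mapsto\|x-\bar x\|$ therefore contains $(0,\epsilon)$, so it is not $\HH^1$-null.

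Finally, under (b) with $\nu=1$, Proposition~\ref{prop:length} excludes such a run for almost all data.
\end{proof}

\begin{remark}\label{rem:scope}
\begin{enumerate}[(i)]
\item If $C$ and $D$ are countably proximal, Lemma~\ref{lem:minty} covers $G$ by countably many Lipschitz images of $\R^{n+m}$. Then $\HH^{n+m+1}(G)=0$, and (a) holds for both values of $\nu$. For $\nu=1$, condition (b) allows every closed $D$ as soon as $\dim_BC<2$.
\item Under the horizon condition of \cite{CPTZ}, for instance when $C$ is compact, all runs are bounded \cite[Theorem~1]{CPTZ}. Without it, the conclusion is that each run either converges or satisfies $\|x^t\|\to\infty$.
\item The case $\nu=0$ covers problems with a planted solution, in which $b=Ax^\circ-\eta^\circ$ for fixed $x^\circ\in C$ and $\eta^\circ\in D$. It suffices to translate $C$ by $-x^\circ$.
\item The KL property can fail for almost all data under our hypotheses. Take $n=m=1$, $D=\{0\}$, and let $C$ be the middle-thirds Cantor set. Then $N_C(x)=\R$ on $C$, so $G$ has dimension $2+\log2/\log3$, and (a) and (b) both hold. Every point of $C$ is critical for the merit function of \cite{CPTZ}, which equals $f/2$ on $C$ and $+\infty$ elsewhere. Since $C$ has no isolated points, the KL inequality fails at every minimizer whenever $A\ne0$.
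\end{enumerate}
\end{remark}

\subsection{Local convergence behavior}

By Lemma~\ref{lem:capture}(iii), a linear rate for $R_\infty=0$ follows once tangencies are excluded. When only $A$ varies, a dimension count is not enough for this. We use in addition the orthogonality of normal and tangent directions.

\begin{proposition}\label{prop:notangency}
Let $C$ and $D$ be countably proximal and fix $b$. For almost every $A$, the set $\TT$ has no point with $x\ne0$.
\end{proposition}
\begin{proof}
The set $G$ is covered by countably many sets $Z=\Gamma_\ell(C')\times\Gamma_\ell(D')$. It suffices to fix one of them, together with indices $i,j$, and to exclude tangencies $z\in Z$ with $w_ix_j\ne0$. Form the map $T=T_{ij\ell}$ of \eqref{eq:T} for $C'$ and $D'$. Through $T$ and $\zeta_\ell$, we regard $A,\alpha,x,v,\eta,w$ as locally Lipschitz functions of $(p,B)$. Let $\Sigma$ be the Borel set on which $p\in\pi_\ell(Z)$ and $\alpha=0$. By \eqref{eq:solve}, $Ax-b-\eta=0$ and $A^Tw=-v$ on $\Sigma$.

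Almost every point of $\Sigma$ is a Lebesgue density point of $\Sigma$ at which all these functions are differentiable. Consider a function that is differentiable at such a point and whose increments along $\Sigma$ are bounded above by a quadratic term. Its derivative must vanish, since otherwise $\Sigma$ would locally miss an open cone. By \eqref{eq:prox}, we get $v^T\dd x=0$ and $w^T\dd\eta=0$. In the same way, $(\dd A)x+A\,\dd x-\dd\eta=0$. Multiplying by $w^T$ gives
\[
w^T(\dd A)x=v^T\dd x+w^T\dd\eta=0 .
\]
As $wx^T\ne0$, the derivative of $(p,B)\mapsto A$ is not surjective. By (F2), the fiber of this map in $\Sigma$ is $\HH^1$-null for almost every $A$.

Suppose now that $A$ has a tangency $z\in Z$ with $w_ix_j\ne0$. For $s\in(0,1]$, the point $z_s=(x,sv,\eta,sw)$ lies in $Z$ and satisfies $E_{A,0}(z_s)=0$. The points $(\pi_\ell(z_s),B)$ then form a nondegenerate segment in the fiber over $A$. So such matrices form a null set.
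\end{proof}

\begin{theorem}[\textbf{Linear convergence for almost all data}]\label{thm:linear}
Let $C\subseteq\R^n$ and $D\subseteq\R^m$ be nonempty closed sets.
\begin{enumerate}[\rm (i)]
\item Suppose that $\HH^{n+m+1}(\gph N_C\times\gph N_D)=0$, as is the case for the sets in Remark~\ref{rem:class}. For almost every $(A,b)$, every run with an accumulation point converges linearly.
\item Suppose that $C$ and $D$ are countably proximal. For every $b$ and almost every $A$, every run with a nonzero accumulation point converges linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:positive} covers the case $R_\infty>0$. For $R_\infty=0$, by Lemma~\ref{lem:capture}(iii), it suffices to exclude tangencies with admissible $x$-component. For (ii) this is Proposition~\ref{prop:notangency}. For (i), apply Lemma~\ref{lem:slice} to $Y=\{z\in G:w\neq0\}$ and $\Psi=(Ax-b-\eta,A^Tw+v)$, with $p=n+m$ and $s=1$. It gives $\HH^1(\TT)=0$ for almost every $(A,b)$. A nonempty $\TT$ contains a ray, so $\TT=\emptyset$.
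\end{proof}

\section{Sharpness of the dimension bounds}\label{sec:sharp}

In this section we show that Theorem~\ref{thm:main} fails at the critical dimensions. As in Whitney's example of a function with an interval of critical values \cite{Whitney}, one set with structure at all scales is degenerate for a whole range of data. The runs we construct use the freedom, allowed by the algorithm, to choose the first trial value of $L$ at each iteration.

\begin{theorem}[\textbf{Divergence on an open set of data}]\label{thm:sharp}
Let $n=4$, $m=1$ and $D=\{0\}$. For each $\nu\in\{0,1\}$ there is a compact set $C_\nu\subseteq\R^4$ with the following properties.
\begin{enumerate}[\rm (i)]
\item $\dim_BC_\nu+\dim_B\bd D=m+1+\nu$, and $\gph N_{C_\nu}\times\gph N_D$ has $\sigma$-finite $\HH^{n+m+1+\nu}$ measure.
\item Let $A=a^T$ with $\|a-(0,0,0,1)\|<10^{-5}$. Let $|b|<\frac12$ if $\nu=1$, and $b=0$ if $\nu=0$. For all $M\ge0$, $\tau>1$, $0<c\le1$, $0<L_{\min}\le1$ and $L_{\max}\ge10^4$, some run in $C_\nu$ does not converge.
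\end{enumerate}
\end{theorem}
\begin{proof}
For $k\ge2$, put $r_k:=2^{-k}$. Let \emph{layer $k$} consist of the segments
\[
S_k(\sigma,\beta):=\Big\{\Big(s,\ \frac{r_k}{10},\ \frac{\beta}{10},\ \sigma s+\beta+100r_k\Big):\ 1\le s\le2\Big\},
\]
where $\sigma\in4r_k\Z$, $\beta\in r_k(2\Z+1)$ and $|\sigma|,|\beta|\le1$. Define
\[
Q_1:=[1,2]\times\{0\}\times[-\tfrac1{10},\tfrac1{10}]\times[-3,3],\qquad Q_0:=[1,2]\times\{0\}\times\{0\}\times[-3,3].
\]
Let $C_1$ be the union of $Q_1$ and all the segments. Let $C_0\subseteq C_1$ be the union of $Q_0$ and the segments $S_k(\sigma,r_k)$. Layer $k$ of $C_\nu$ lies within distance $O(r_k)$ of $Q_\nu$, so $C_\nu$ is compact. Moreover,
\begin{equation}\label{eq:sep}
\text{each segment of layer $k$ is at distance at least $r_k/20$ from the rest of $C_1$.}
\end{equation}
Indeed, the second coordinate separates it from $Q_1$ and from other layers, and the third separates different values of $\beta$. Two segments of the layer with the same $\beta$ are at least $4r_k/\sqrt2$ apart.

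(i) Layer $k$ of $C_\nu$ has $O(r_k^{-1-\nu})$ segments of length at most $\sqrt2$. The layers with $r_k\ge r$ can therefore be covered by $O(r^{-2-\nu})$ balls of radius $r$. The other layers lie within $O(r)$ of the $(2+\nu)$-dimensional box $Q_\nu$. Thus $\dim_BC_\nu=2+\nu$, while $\dim_B\bd D=0$.

By \eqref{eq:sep}, the part of $\gph N_{C_\nu}$ over any one segment has dimension $4$. The part over the relative boundary of $Q_\nu$ lies in the product of that boundary with $\R^4$, which has dimension $5+\nu$. Now let $x$ be in the relative interior of $Q_\nu$. Every nearby $x'\in C_\nu$ is an inner point of a segment contained in $C_\nu$ with direction $(x_1',0,0,x_4'-10x_3'-1000x_2')$. Regular normals at $x'$ are orthogonal to this direction. Hence $N_{C_\nu}(x)$ is orthogonal to $(x_1,0,0,x_4-10x_3)$, and this part of the graph lies in a smooth manifold of dimension $(2+\nu)+3$. As $\gph N_D$ is a line, the product lies in countably many smooth manifolds of dimension at most $6+\nu=n+m+1+\nu$.

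(ii) Put $h(x):=a^Tx-b$. Then $f=h^2$, and an iteration projects $x-h(x)a/L$ onto the set. With $\sigma^*:=-a_1/a_4$ and $\beta^*:=b/(a_4+a_3/10)$, we have on $S_k(\sigma,\beta)$
\[
h=a_4(\sigma-\sigma^*)s+(a_4+a_3/10)(\beta-\beta^*)+(100a_4+a_2/10)r_k .
\]
Choose $\sigma_k\in4r_k\Z$ and $\beta_k\in r_k(2\Z+1)$ such that
\[
0<(-1)^k(\sigma^*-\sigma_k)\le4r_k,\qquad\beta_k-r_k\le\beta^*<\beta_k+r_k .
\]
Then $|\sigma_k|,|\beta_k|\le1$ and $|\beta_{k+1}-\beta_k|=r_{k+1}$. On $S_k:=S_k(\sigma_k,\beta_k)$ we have
\begin{equation}\label{eq:height}
90r_k<h<110r_k .
\end{equation}
The function $h$ is strictly monotone on $S_k$. It attains its minimum at an endpoint $P_k$, whose first coordinate $s_k$ is $2$ for even $k$ and $1$ for odd $k$. We construct a run in $C_1$ that starts on $S_2$, stays in $\bigcup_kS_k$ and visits every $P_k$. Such a run does not converge. If $b=0$, then $\beta_k=r_k$ for all $k$, so it is also a run for $C_0$.

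\emph{Moving along $S_k$.} At $x\in S_k\setminus\{P_k\}$, take $L=10^4$. This value is accepted by \eqref{eq:descent}. By \eqref{eq:height}, $\|h(x)a/L\|<r_k/40$, so by \eqref{eq:sep} the projection onto $C_1$ is the projection onto $S_k$. If $e$ is a unit vector along $S_k$, the iterate moves toward $P_k$ by $\min\{h(x)|a^Te|/L,\|x-P_k\|\}$. Since $h>90r_k$ and $a^Te\ne0$, it reaches $P_k$ after finitely many iterations.

\emph{Passing from $P_k$ to $S_{k+1}$.} Put $\rho:=r_{k+1}$, and let $P'$ be the endpoint of $S_{k+1}$ with first coordinate $s_k$. Then $P_k-P'=(0,\rho/10,\pm\rho/10,\delta)$ for some $\delta$. By \eqref{eq:height}, $70\rho<h(P_k)-h(P')<130\rho$, and hence $69\rho<\delta<131\rho$. Take $L=h(P_k)/\delta\in(1,4)$. The point to be projected is $P_k-\delta a$. It lies within $0.002\rho$ of
\[
y:=P_k-(0,0,0,\delta)=(s_k,\ \rho/5,\ \beta_k/10,\ P'_4).
\]
We have $\|y-P'\|=\sqrt2\rho/10<0.142\rho$. Every point of $C_1\setminus S_{k+1}$ is at distance at least $0.15\rho$ from $y$, as the following three cases show.
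\begin{itemize}
\item On $Q_1$ and on the layers beyond $k+1$, the second coordinate is at most $\rho/20$. The distance is thus at least $0.15\rho$.
\item On a segment of layer at most $k+1$, the fourth coordinate at $s=s_k$ is a multiple of $\rho$. If it differs from $P'_4$, the distance is at least $\rho/\sqrt2$, because $|\sigma|\le1$.
\item If it equals $P'_4$, which is an odd multiple of $\rho$, then the segment is in layer $k+1$ and $\beta-\beta_{k+1}\in4\rho\Z$. If $\beta=\beta_{k+1}$, the segment is $S_{k+1}$. Otherwise $|\beta-\beta_k|\ge3\rho$, and the distance is at least $0.3\rho$.
\end{itemize}
Hence the projection $u$ of $P_k-\delta a$ lies in $S_{k+1}$, and $\|u-P_k\|\le132\rho$. By \eqref{eq:height},
\[
f(P_k)-f(u)\ge(180^2-110^2)\rho^2\ge132^2\rho^2\ge c\|u-P_k\|^2 .
\]
So \eqref{eq:ls} holds for every $M$. Alternating the two procedures gives the required run.
\end{proof}

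\begin{remark}
The exponent $n+m+1$ in Theorem~\ref{thm:linear}(i) cannot be raised either, for the simple reason that a run may wait at isolated points. Let $D=\{0\}$ and
\[
C=(\{0\}\times[-30,30])\cup\{(r_k/10,y):\ k\ge2,\ y\in r_k(2\Z+1),\ |y|\le30\}\subseteq\R^2 .
\]
Then $G\subseteq C\times\R^2\times\{0\}\times\R$ has $\sigma$-finite $\HH^4$ measure, and $4=n+m+1$. For $\|a-(0,1)\|<10^{-5}$ and $|b|<\frac12$, choose a point $P_k$ in layer $k$ satisfying \eqref{eq:height}. The value $L=10^4$ leaves $P_k$ fixed. The second procedure above, with $P'=P_{k+1}$, moves the run to $P_{k+1}$. Waiting $2^k$ iterations at each $P_k$ gives a convergent run with $\|x^t-x^*\|\ge1/(20t)$ for all large $t$.
\end{remark}

\section{Conclusion and future work}

For almost all data, convergence of ${\sf SpFeas}_{{\rm DC}_{\sf ls}}$ requires neither the KL property, nor smoothness of the squared distance, nor a monotone linesearch. A bound on the dimension of the sets, or of their normal cone graphs, is sufficient, and the bounds in Theorem~\ref{thm:main} are the best possible. For the sets in Remark~\ref{rem:class}, the convergence is linear for almost every $(A,b)$.

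Three questions are not settled here. The runs in Theorem~\ref{thm:sharp} use varying stepsizes, and we have not shown that the bounds are sharp for a constant stepsize. Theorem~\ref{thm:linear}(ii) gives no rate when the limit is the origin. Finally, structured maps such as $Q\mapsto BQ$, which arise in the matrix factorization problems of \cite{CPTZ}, form a null set among all linear maps. Treating them would require rank and volume estimates within the structured family.

\end{document}
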